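\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\cA}{\mathcal A}
\newcommand{\cD}{\mathcal D}
\newcommand{\cH}{\mathcal H}
\newcommand{\cS}{\mathcal S}
\newcommand{\cU}{\mathcal U}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\E}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\iid}{\mathrm{iid}}
\newcommand{\ro}{\mathrm{RO}}
\newcommand{\replay}{\textsc{Replay}}
\newcommand{\restock}{\textsc{Restock}}

\title{Random Order at the I.I.D.\ Rate:\\ Multiplicative Reductions for Full and Nested Feedback}
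\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In random-order online learning, an adversary fixes $T$ outcomes and the learner meets them in shuffled order. Bernasconi et al.\ convert stochastic algorithms to this model. Their reduction needs full feedback and at most $T$ actions, and it adds $O(\sqrt{T\log T}+d\log T)$ to the regret when feedback is delayed by $d$ rounds.

We give reductions that apply to arbitrary action sets and have no additive $\sqrt T$ term. Under full feedback, the regret is at most $16$ times the stochastic regret, plus $d$. Under partial feedback, if the observations available to the learner form a chain of $L$ increasingly detailed views, the factor is $O(L^2\log^2T)$, however many signals each view has. The chain condition cannot be dropped. With two incomparable views, the minimax regret can be $O(\sqrt{T\log T})$ for i.i.d.\ inputs and $\Omega(T)$ in random order, and this ratio is the largest possible up to a factor $O(\sqrt{\log T})$.
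\end{abstract}

\section{Introduction}

The random-order model lets an adversary choose the data but not the order of arrival. It describes a single pass over a shuffled dataset, and its difficulty lies between that of i.i.d.\ and adversarial inputs. It differs from the i.i.d.\ model because sampling is without replacement: no data point comes back, and the past is correlated with the future.

\citet{BCC25} asked how much this difference costs. Their \textsc{Simulation} template trains a stochastic algorithm $\cA$ on resampled past data and then imitates it. For full feedback with delay $d$ and $k\le T$ actions, their Theorem~4.2 bounds the regret by
\begin{equation}\label{eq:old}
O\big(\sqrt{T\log T}\big)+d\log T+\sum_{i=0}^{\log T}R^{\iid}_{2^i}(\cA).
\end{equation}
The first term comes from a union bound over the actions. It hides every rate faster than $\sqrt T$, and the argument gives nothing for infinite action sets. They leave black-box reductions beyond full feedback as an open problem.

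\subsection{Our Results}

We replace the additive overhead in \eqref{eq:old} by a multiplicative one that does not depend on the action set, and we extend the reduction to partial feedback. A \emph{view} is the function of the outcome that an action reveals. Below, $\bar R_T(\cA)$ is the worst-case i.i.d.\ regret of $\cA$ over horizons up to $T$.

\paragraph{Full Feedback with Delays}
For every action set and every loss in $[0,1]$, our first reduction has random-order regret at most
\[
16\,\bar R_T(\cA)+d
\]
(Theorem~\ref{thm:replay}). Hence the i.i.d.\ and random-order minimax regrets agree up to a universal constant, for every horizon and delay (Corollary~\ref{cor:minimax}). Fast rates and small-loss bounds are preserved (Section~\ref{sec:rates}). The constant cannot be smaller than $e/(e-1)$ (Appendix~\ref{app:constant}).

\paragraph{Nested Feedback}
Suppose there are $L$ views, each refining the previous one. Our second reduction has regret
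\[
O(L^2\log^2T)\,\bar R_T(\cA)+O(dL\log T)
\]
(Theorem~\ref{thm:nested}). The views may take infinitely many values, and the learner need not observe its loss. When views are bought at known prices, the dependence on $L$ can be removed (Corollary~\ref{cor:prices}).

\paragraph{Incomparable Views}
\citet[Theorem~3.2]{BCC25} exhibit one stochastic algorithm that fails in random order. We exhibit a problem with two views where i.i.d.\ regret $O(\sqrt{T\log T})$ is attainable and \emph{every} algorithm has random-order regret $\Omega(T)$ (Theorem~\ref{thm:sep}). The ratio of the two minimax regrets is always $O(\sqrt T)$ (Appendix~\ref{app:general}).

\paragraph{Discussion}
With a bounded number of views, nesting guarantees that the two models have the same rate up to logarithms. Without nesting, two views already give nearly the worst possible gap. Our results concern the black-box bound \eqref{eq:old}. We do not revisit the results of \citet{BCC25} on resource constraints or on bandits with switching costs.

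\subsection{Our Techniques}

\paragraph{A Jensen Gap in Place of the Union Bound}
An action that is good on the whole dataset may be bad on the part not yet seen. Uniform convergence would exclude this, but it fails for some learnable problems \citep{SSSS10}. We instead reweight the dataset by independent exponential variables and measure the expected drop $J$ of the optimal loss. Sorting the weights shows that $J$ controls the loss on unseen data. Rounding the weights shows that \emph{every} stochastic algorithm has expected regret $\Omega(J)$ on the reweighted dataset. So the regret of $\cA$ itself pays for the overhead.

\paragraph{Collecting Feedback in Advance}
To imitate i.i.d.\ sampling we must sometimes show $\cA$ an old outcome again. Under partial feedback, $\cA$ may then ask for more detail than we recorded. We avoid this by collecting observations in batches, finest view first, so that every repetition is a coarsening. When $\cA$ exhausts the observations of some view, we double their number and restart it. The extra observations are collected with actions that $\cA$ has just chosen, which bounds their cost.

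\subsection{Further Related Work}

\paragraph{Random-Order Regret}
\citet{GKL20} and \citet{SKM21} obtain logarithmic regret when the cumulative loss is strongly convex. The latter paper generates an i.i.d.\ sequence online from a random-order one, and we use the same device (Lemma~\ref{lem:pointers}). Their analysis relies on the stability of gradient descent. \citet{DY23} and \citet{SY26} convert offline algorithms of low average sensitivity, and the second paper obtains small-loss bounds. We assume no stability of $\cA$.

\paragraph{Transductive Learning}
Leave-one-out bounds imply random-order regret bounds \citep{KKM17}. The general reduction of \citet{ADDST24} from agnostic leave-one-out prediction to PAC learning loses a factor $1/\varepsilon$ in sample complexity. \citet{DKY25} avoid this loss for binary classification, and \citet{Dew26} treats the multiclass case. These results use the structure of classification and do not cover partial feedback.

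\paragraph{Tools}
Exponential reweighting is the Bayesian bootstrap of \citet{Rubin81}. \citet{AABR09} relate regret to Jensen gaps of the optimal-loss functional. Our separation uses the replicated secret sharing of \citet{ISN87}. Like the separation of \citet{BCC25}, it also uses the birthday paradox.

\section{Model}

A problem consists of an action set $A$, an outcome set $\cZ$, a loss $\ell:A\times\cZ\to[0,1]$, and a map $\Phi_a$ on $\cZ$ for each action $a$, called its \emph{view}. All of these are known to the learner. In round $t\in[T]$ the learner picks $a_t$ and loses $\ell(a_t,z_t)$. It observes $\Phi_{a_t}(z_t)$ at the end of round $t+d$, where $0\le d\le T$ and $T\ge2$ are known. Algorithms may be randomized and are assumed measurable.

\subsection{Feedback}

A view $\Phi$ \emph{refines} $\Phi'$ if $\Phi'(z)$ is a function of $\Phi(z)$. A problem has \emph{$L$ nested views} if its views can be listed as $\Psi_1,\dots,\Psi_L$, with $\Psi_{\lambda+1}$ refining $\Psi_\lambda$. An action with view $\Psi_\lambda$ has \emph{level} $\lambda$.

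Full feedback is the case of a single view, the identity. A learner that always sees the unlabeled example, and decides beforehand whether to buy its label, has two nested views. A seller that stocks one of $L$ quantities $a$ and sees the censored demand $\min\{a,z\}$ has $L$ nested views.

\subsection{Stochastic and Random-Order Regret}

For a distribution $\cD$ on $\cZ$, let
\[
\ell_\cD(a)=\E_{z\sim\cD}\,\ell(a,z),\qquad \mu^\star(\cD)=\inf_{a\in A}\ell_\cD(a),\qquad \Delta_\cD(a)=\ell_\cD(a)-\mu^\star(\cD).
\]
We will repeatedly use that the \emph{gap} $\Delta_\cD(a)$ is nonnegative. A \emph{stochastic routine} $\cA$ is an algorithm for the problem without delay that takes its horizon $m$ as input. If it plays $b_1,\dots,b_m$ against i.i.d.\ draws from $\cD$, we set
\[
R^\iid_m(\cA,\cD)=\E\sum_{j=1}^m\Delta_\cD(b_j),\qquad \bar R_T(\cA)=\max_{m\le T}\,\sup_\cD R^\iid_m(\cA,\cD).
\]

A random-order instance is a list $\cS=(h_1,\dots,h_T)$ of outcomes, and $z_t=h_{\pi(t)}$ for a uniform permutation $\pi$. Let $\cU$ be the uniform distribution on $\cS$, and abbreviate $\mu^\star=\mu^\star(\cU)$ and $\Delta=\Delta_\cU$. The regret of an algorithm $\mathcal B$ is
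\[
R_T(\mathcal B,\cS)=\E\sum_{t=1}^T\ell(a_t,z_t)-T\mu^\star .
\]
We write $V^\iid_{T,d}$ and $V^\ro_{T,d}$ for the two minimax regrets, and omit $d$ when it is zero. An i.i.d.\ sample is in random order given its multiset of values, so $V^\iid_{T,d}\le V^\ro_{T,d}$, as in \citet[Appendix~B]{BCC25}.

\section{A Minimax Separation with Two Views}\label{sec:sep}

We first show that some restriction on the feedback is needed. In the following problem, seeing one outcome under both views reveals the best action, while seeing $T$ outcomes under one view each does not.

Let $C=\{1,2\}^T$ and $C_{i,v}=\{c\in C:c_i=v\}$. A \emph{secret} is a function $s:C\to[16T]$, and $s_{i,v}$ is its restriction to $C_{i,v}$. An outcome is a pair $(i,s)$ with $i\in[T]$. An action is a pair $(v,g)$, where $v\in\{1,2\}$ and $g$ is a secret (a \emph{guess}) or the symbol $\bot$. This action reveals $(i,s_{i,v})$. Its loss does not depend on $v$:
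\[
\ell\big((v,\bot),(i,s)\big)=\frac14,\qquad
\ell\big((v,g),(i,s)\big)=\frac12\sum_{u=1}^2\mathbb I\{g_{i,u}\ne s_{i,u}\}.
\]

\begin{lemma}\label{lem:easy}
This problem has $V^\iid_T=O(\sqrt{T\log T})$.
\end{lemma}

\begin{proof}
Let $m=\lceil8\sqrt{T\ln T}\rceil$. We may assume $2m\le T$. Play $(1,\bot)$ for $m$ rounds and then $(2,\bot)$ for $m$ rounds. Whenever a round of the first stage and a round of the second have the same index $i$, join their two restrictions into a candidate secret. There are at most $m^2$ candidates.

In the remaining rounds, choose $v$ uniformly and independently of the guess. The observed indicator $\mathbb I\{g_{i,v}\ne s_{i,v}\}$ is then an unbiased estimate of the loss of each candidate $g$. Run exponential weights on these estimates, over the candidates and $\bot$. With $k$ experts and losses in $[0,1]$ its regret is at most $\sqrt{(T/2)\ln k}$ \citep[Theorem~2.2]{CL06}. It therefore suffices to show that, when $\bot$ is not optimal, an optimal guess $g^\star$ is a candidate with probability at least $1-2/T$.

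Such a $g^\star$ has expected loss below $1/4$, and a wrong guess loses at least $1/2$. So the probabilities $p_i=\Pb[z=(i,g^\star)]$ sum to at least $1/2$. Call $i$ \emph{heavy} if $p_i\ge1/(4T)$. Heavy indices have total mass at least $1/4$.

Let $H$ be the set of indices $i$ such that $(i,g^\star)$ has occurred so far in the first stage. While $p(H)<1/8$, each round adds a heavy index to $H$ with probability at least $1/8$. By the Chernoff bound, except with probability $e^{-m/64}\le1/T$, the stage ends with $p(H)\ge1/8$ or with at least $m/16$ heavy indices in $H$. In both cases $p(H)\ge m/(64T)$. The second stage then contains some $(i,g^\star)$ with $i\in H$, except with probability $e^{-m^2/(64T)}\le1/T$. This makes $g^\star$ a candidate.
\end{proof}

\begin{lemma}\label{lem:hard}
This problem has $V^\ro_T\ge T/5$, even if the learner also observes its own loss.
\end{lemma}

\begin{proof}
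Draw $s$ uniformly and let $h_i=(i,s)$ for $i\in[T]$. The guess $s$ has zero loss. Fix $\pi$ and the learner's coins. Consider a modified interaction in which the views are truthful but every guess is reported to have loss $1$.

Before round $t$ the learner has seen $s$ only on $\bigcup_{r<t}C_{\pi(r),v_r}$, and the other values of $s$ are conditionally independent and uniform. For each $u\in\{1,2\}$, some $c\in C$ satisfies $c_{\pi(t)}=u$ and $c_{\pi(r)}\ne v_r$ for all $r<t$. Thus both $s_{\pi(t),1}$ and $s_{\pi(t),2}$ contain an unseen value, and a guess in round $t$ has true loss below $1$ with probability at most $2/(16T)$.

With probability at least $7/8$ this never happens. The true and modified interactions then coincide, and every round costs at least $1/4$. The regret, averaged over $s$, is at least $7T/32\ge T/5$.
\end{proof}

The same gap occurs with real-valued bandit feedback. Let $\kappa$ map the possible observations injectively into $[0,1)$, and use the loss $\frac12\ell(a,z)+\frac1{8T}\kappa(\Phi_a(z))$. The first term is a multiple of $1/8$, so observing this number is equivalent to observing $\ell(a,z)$ and $\Phi_a(z)$. Regrets are halved, up to an additive $1/8$. This gives the following theorem.

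\begin{theorem}\label{thm:sep}
For every $T$ there is a finite problem with two views such that $V^\iid_T=O(\sqrt{T\log T})$ and $V^\ro_T=\Omega(T)$. There is also such a finite problem in which the learner observes only its own loss.
\end{theorem}

The second problem has a restricted set of loss functions with many distinct values. It does not rule out reductions for binary losses or for unstructured multi-armed bandits.

\section{Multiplicative Reductions}

Throughout this section we fix an instance $\cS=(h_1,\dots,h_T)$ and set $n=\lceil T/2\rceil$. We first reduce random-order regret to the sum of the gaps $\Delta(a_t)$, for any feedback. We then control the gaps by simulating $\cA$ on $\cU$.

\subsection{The Jensen Gap of an Instance}

For $w\in\mathbb R^T$ let $\varphi(w)=\inf_{a}\sum_i w_i\,\ell(a,h_i)$. This function is concave and Lipschitz, and $\varphi(\one)=T\mu^\star$. Let $W_1,\dots,W_T$ be independent exponential variables of mean one. Define
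\[
J=\varphi(\one)-\E\,\varphi(W)\ge0 .
\]
Write $\Lambda=\sum_iW_i$, and let $\cD_W$ be the distribution that gives mass $W_i/\Lambda$ to $h_i$. Recall that $\Lambda$ is independent of $W/\Lambda$.

\begin{lemma}\label{lem:gap}
Every stochastic routine $\cA$ satisfies $J\le\frac{22}3\,\E\,R^\iid_T(\cA,\cD_W)$.
\end{lemma}

\begin{proof}
Given $W$, draw i.i.d.\ indices $I_1,I_2,\dots$ with law $W/\Lambda$ and, independently, a Poisson variable $M$ of mean $\Lambda$. Run $\cA$ with horizon $T$ on $h_{I_1},\dots,h_{I_T}$. Let $b$ be chosen uniformly among its first $\min\{M+1,T\}$ actions. We bound from both sides the expectation of
\[
X=\sum_iW_i\,\ell(b,h_i)-\varphi(W)=\Lambda\,\Delta_{\cD_W}(b).
\]

Since gaps are nonnegative,
\[
\E[X\mid W,M]\le\Big(\frac{\Lambda}{M+1}+\frac\Lambda T\Big)R^\iid_T(\cA,\cD_W).
\]
We have $\E[\Lambda/(M+1)\mid W]=1-e^{-\Lambda}\le1$. Also $\Lambda/T$ has mean one and is independent of $\cD_W$. Therefore
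\begin{equation}\label{eq:upper}
\E X\le2\,\E\,R^\iid_T(\cA,\cD_W).
\end{equation}

For the lower bound, let $N_i$ count the occurrences of $i$ among $I_1,\dots,I_M$. The joint density of $W$ and $(M,I_1,\dots,I_M)$ is $\frac1{M!}\prod_iw_i^{N_i}e^{-2w_i}$. So the conditional mean of $W_i$ given $(M,I_1,\dots,I_M)$ is $(N_i+1)/2$. The action $b$ depends only on these variables and on independent coins. Hence
\begin{equation}\label{eq:posterior}
\E\sum_iW_i\,\ell(b,h_i)=\E\sum_i\frac{N_i+1}2\,\ell(b,h_i)\ge\E\,\varphi\Big(\frac{N+\one}2\Big).
\end{equation}

Given $W$, the $N_i$ are independent Poisson variables of means $W_i$. Unconditionally they are therefore i.i.d., with $\Pb[N_i=j]=2^{-j-1}$ for $j\ge0$. The rounded weights $N'_i=\lfloor W_i/\ln2\rfloor$ have the same joint law. By memorylessness,
\[
Y_i:=\E[W_i\mid N']=1+(N_i'-1)\ln2 .
\]
With $\theta=1/(2\ln2)<1$, this gives $(N'+\one)/2=(1-\theta)\one+\theta Y$. Concavity and the conditional Jensen inequality yield
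\[
\E\,\varphi\Big(\frac{N+\one}2\Big)\ge(1-\theta)\varphi(\one)+\theta\,\E\,\varphi(Y)\ge(1-\theta)\varphi(\one)+\theta\,\E\,\varphi(W).
\]
By \eqref{eq:posterior}, $\E X\ge(1-\theta)J$. We conclude with \eqref{eq:upper} and $2/(1-\theta)<22/3$.
\end{proof}

The next lemma takes the place of the union bound.

\begin{lemma}\label{lem:fresh}
Let $0\le r\le\min\{t-1,n-1\}$. If an action $a$ is determined by $\pi(1),\dots,\pi(r)$ and independent coins, then
\[
\E\,\ell(a,z_t)-\mu^\star\le\frac52\,\E\,\Delta(a)+\frac{3J}{2T}.
\]
\end{lemma}

\begin{proof}
For $r=0$ the left side equals $\E\Delta(a)$, so assume $r\ge1$. Let $F=[T]\setminus\{\pi(1),\dots,\pi(r)\}$, and let $\ell_F(a)$ be the average of $\ell(a,h_i)$ over $i\in F$. Given the first $r$ indices and the coins, $\pi(t)$ is uniform on $F$. So $\E\,\ell(a,z_t)=\E\,\ell_F(a)$.

Generate $\pi$ by sorting $W$ in decreasing order. The sorted values are independent of $\pi$, and the $(r+1)$-st largest has mean
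\[
\delta=\sum_{j=r+1}^T\frac1j\ge\ln\frac{T+1}{r+1}\ge\ln2>\frac23 .
\]
By memorylessness, the average of the $r$ largest values has mean $1+\delta$. Thus $y=\E[W\mid F]$ equals $1+\delta$ outside $F$. It is constant on $F$ and its coordinates sum to $T$, so
\[
y=(1+\delta)\one-\frac{\delta T}{T-r}\one_F .
\]
By the definition of $\varphi$, every realization satisfies $(1+\delta)\ell_\cU(a)-\delta\,\ell_F(a)\ge\varphi(y)/T$. Jensen's inequality gives $\E\,\varphi(y)\ge\E\,\varphi(W)=T\mu^\star-J$. Taking expectations and rearranging,
\[
\E\,\ell_F(a)-\mu^\star\le\Big(1+\frac1\delta\Big)\E\,\Delta(a)+\frac J{\delta T}.\qedhere
\]
\end{proof}

We record a consequence. Suppose an algorithm $\mathcal B$ plays $a_t=a_{t-n}$ in every round $t>n$. Then Lemma~\ref{lem:fresh} applies to all its actions, and with Lemma~\ref{lem:gap} we get, for any routine $\cA$,
\begin{equation}\label{eq:half}
R_T(\mathcal B,\cS)\le5\,\E\sum_{t=1}^n\Delta(a_t)+11\,\bar R_T(\cA).
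\end{equation}

Both of our reductions create repetitions with random \emph{pointers} $s_1,\dots,s_n$. Start with $K=0$. At step $j$, draw $U$ uniformly from $[T]$. If $U\le K$, set $s_j=U$. Otherwise increase $K$ by one and set $s_j=K$. Note that $s_j\le j$.

\begin{lemma}\label{lem:pointers}
Let $F\subseteq[T]$ with $|F|\ge n$. Let $\sigma_1,\dots,\sigma_n$ be drawn uniformly without replacement from $F$, independently of the pointers. Then $(\sigma_{s_1},\dots,\sigma_{s_n})$ is exchangeable. If $F=[T]$, it is i.i.d.\ and uniform.
\end{lemma}

\begin{proof}
A target sequence in $F^n$ with $K$ distinct entries determines the pointers and $\sigma_1,\dots,\sigma_K$. Its probability is
\[
T^{-n}\prod_{j=0}^{K-1}\frac{T-j}{|F|-j}.
\]
This is invariant under reordering the target, and it equals $T^{-n}$ when $F=[T]$.
\end{proof}

\subsection{Full Feedback with Delays}

Our first reduction, \replay, makes one run of $\cA$ on resampled data and plays each of its actions twice. It only needs the routine to be \emph{descending}: in every run, $\Phi_{b_i}$ refines $\Phi_{b_j}$ whenever $i\le j$. In a problem with one view, and in particular under full feedback, every routine is descending.

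\begin{algorithm}[ht]
\caption{\replay}
\begin{algorithmic}
\STATE \textbf{Input:} a descending stochastic routine $\cA$
\STATE Draw pointers $s_1,\dots,s_n$ and start $\cA$ with horizon $n$
\STATE Play its first action $b_1$ in rounds $1,\dots,d$
\FOR{$j=1,2,\dots$, stopping as soon as round $T$ has been played}
\STATE Play $b_j$ in rounds $d+2j-1$ and $d+2j$
\STATE Give $\cA$ the feedback $\Phi_{b_j}(z_{s_j})$ and receive $b_{j+1}$
\ENDFOR
\end{algorithmic}
\end{algorithm}

Since $s_j\le j$, the observation from round $s_j$ arrives in time. It was made with an action $b_i$ with $i\le j$, so it determines $\Phi_{b_j}(z_{s_j})$.

\begin{theorem}\label{thm:replay}
For every problem, delay $d$, descending routine $\cA$, and instance $\cS$,
\[
R_T(\replay,\cS)\le5\,R^\iid_n(\cA,\cU)+11\,\E\,R^\iid_T(\cA,\cD_W)+d\le16\,\bar R_T(\cA)+d .
\]
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:pointers}, the outcomes $z_{s_1},\dots,z_{s_n}$ are i.i.d.\ from $\cU$. Completing the run of $\cA$ on them if necessary, we have $\E\sum_{j\le n}\Delta(b_j)=R^\iid_n(\cA,\cU)$.

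Each of the first $d$ rounds contributes $\E\Delta(b_1)\le1$. In a round $t>d$ the algorithm plays $b_j$ with $j=\lceil(t-d)/2\rceil$. This action is determined by the coins and the first $j-1\le\min\{t-1,n-1\}$ values of $\pi$. Each $b_j$ is used in at most two such rounds. By Lemma~\ref{lem:fresh}, these rounds contribute at most $5R^\iid_n(\cA,\cU)+\frac32J$. Lemma~\ref{lem:gap} bounds the last term.
\end{proof}

The theorem determines the minimax regret in both models, for every delay.

\begin{corollary}\label{cor:minimax}
Every problem with one view satisfies
\[
\max\{V^\iid_T,\ dV^\iid_1\}\le V^\iid_{T,d}\le V^\ro_{T,d}\le16\,V^\iid_T+dV^\iid_1\le17\,V^\iid_{T,d}.
\]
\end{corollary}

\begin{proof}
Delay cannot help, so $V^\iid_T\le V^\iid_{T,d}$. The first $d$ actions are chosen without feedback, and the average of their laws is a strategy for horizon one. Later rounds have nonnegative gaps, so $dV^\iid_1\le V^\iid_{T,d}$.

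For the upper bound, take an algorithm with regret at most $V^\iid_T+\varepsilon$ and truncate it for smaller horizons. This gives a routine with $\bar R_T\le V^\iid_T+\varepsilon$. Run \replay, but use an $\varepsilon$-optimal strategy for horizon one in each of the first $d$ rounds. The observations do not change, and each such round costs at most $V^\iid_1+\varepsilon$. Let $\varepsilon\to0$.
\end{proof}

\subsection{Nested Feedback}

An arbitrary routine may move from a coarse view to a fine one, and \replay\ may then be unable to answer it. Our second reduction, \restock, keeps a list $Q_\lambda$ of actions for each level $\lambda$. In each phase it plays these lists, turns the observations into \emph{cards}, and runs $\cA$ on the cards until one level runs out.

\begin{algorithm}[ht]
\caption{\restock}
\begin{algorithmic}
\STATE \textbf{Input:} a stochastic routine $\cA$ for a problem with $L$ nested views
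\STATE Let $Q_1,\dots,Q_L$ be empty lists
\FOR{phases $p=1,2,\dots$, leaving the loop as soon as round $n$ has been played}
\STATE Let $\tau$ be the number of rounds played so far, and let $N=\sum_\lambda|Q_\lambda|$
\STATE \textbf{(i) Collect.} In rounds $\tau+1,\dots,\tau+N$, play the entries of $Q_L,Q_{L-1},\dots,Q_1$ in this order. Then play a fixed action for $d$ rounds.
\STATE \textbf{(ii) Resample.} Draw new pointers $s_1,\dots,s_n$. For $c\in[N]$, card $c$ has the level of $a_{\tau+c}$ and shows $\Phi_{a_{\tau+c}}(z_{\tau+s_c})$.
\STATE \textbf{(iii) Train.} Run $\cA$ with horizon $n$ and new coins. Answer each action with the first unused card of its level. When an action of some level $\lambda$ finds no card, stop the run and append its $|Q_\lambda|+1$ actions of level $\lambda$ to $Q_\lambda$.
\ENDFOR
\STATE In each round $t>n$, play $a_{t-n}$
\end{algorithmic}
\end{algorithm}

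The cards can be computed because $s_c\le c$ and levels are nonincreasing within a batch. Steps (ii) and (iii) take no real rounds, and they are reached only if $N\le n-1$. The run therefore finds no card by its step $N+1\le n$.

\begin{theorem}\label{thm:nested}
Consider a problem with $L$ nested views and delay $d$, and let $P=L\lfloor\log_2(T+1)\rfloor$. For every stochastic routine $\cA$ and every instance $\cS$,
\[
R_T(\restock,\cS)\le(5P^2+11)\,\bar R_T(\cA)+10Pd .
\]
\end{theorem}

\begin{proof}
Each training step doubles $|Q_\lambda|+1$ for some $\lambda$. This quantity starts at $1$ and is at most $n$ just before it is doubled. So there are at most $L(\lfloor\log_2n\rfloor+1)\le P$ training steps, and at most $P+1$ phases.

Let $G_p$ be the sum of the gaps $\Delta(a)$ of the actions appended in phase $p$, with $G_p=0$ if that training step does not take place. The supply of cards in phase $p$ depends on earlier outcomes, which are correlated with the outcomes on the cards. We show that this does not bias the run.

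\begin{claim}\label{cl:run}
For every $p\le P$, we have $\E\,G_p\le R^\iid_n(\cA,\cU)$.
\end{claim}

\begin{proof}
Let $\tau$ be the number of rounds before phase $p$, and set $\tau=n-1$ if this phase never starts. Given the coins of the earlier phases, $\tau$ is a stopping time for $\pi(1),\pi(2),\dots$, and $\tau\le n-1\le T-n$. Let $\cH$ consist of those coins, $\tau$, and $\pi(1),\dots,\pi(\tau)$. It determines whether training takes place in phase $p$, and the levels of the cards. Given $\cH$, the remaining indices arrive in uniform order.

Using the pointers of phase $p$, which we may draw in any case, define $I_c=\pi(\tau+s_c)$ for $c\in[n]$. This sequence has two properties.
\begin{enumerate}
\item[(a)] Given $\cH$, it is exchangeable, by Lemma~\ref{lem:pointers}.
\item[(b)] Unconditionally, it is i.i.d.\ and uniform on $[T]$. Indeed, given $\cH$, the block $\pi(\tau+1),\dots,\pi(\tau+n)$ has the same law as the last $n$ values of $\pi$. Averaged over $\cH$, it is thus a uniform sample without replacement from $[T]$, and Lemma~\ref{lem:pointers} applies.
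\end{enumerate}

For the analysis, extend the run of $\cA$ to $n$ steps. From the first unanswered action onward, answer each action $b$ with $\Phi_b(h_{I_c})$, where $c\in[n]$ is the smallest unused position. If there is no training, do this from the first step. Let $c_1,\dots,c_n$ be the positions in the order they are used. At every step $j$, the routine receives its own view of $h_{I_{c_j}}$. The position $c_j$ is determined by $\cH$, the coins $\xi$ of this run, and $I_{c_1},\dots,I_{c_{j-1}}$.

Fix $\cH$, $\xi$, and $(i_1,\dots,i_n)\in[T]^n$. The event that $I_{c_j}=i_j$ for all $j$ then equals the event that $I_{\gamma(j)}=i_j$ for all $j$, for one fixed permutation $\gamma$ of $[n]$. Since $\xi$ is independent of $(\cH,I)$, property (a) gives
\[
\Pb[I_{c_j}=i_j\ \forall j\mid\cH,\xi]=\Pb[I_j=i_j\ \forall j\mid\cH].
\]
By (b), the right side averages to $T^{-n}$ over $\cH$. So $I_{c_1},\dots,I_{c_n}$ are i.i.d., uniform, and independent of $\xi$. The extended run is thus a run of $\cA$ on $\cU$, and its gaps have expected sum $R^\iid_n(\cA,\cU)$. The claim follows because $G_p$ is a sum of some of these nonnegative gaps.
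\end{proof}

An entry appended in phase $p$ is played at most $P+1-p$ times during the first $n$ rounds. The waiting rounds have total gap at most $(P+1)d$. By Claim~\ref{cl:run},
\[
\E\sum_{t=1}^n\Delta(a_t)\le\sum_{p=1}^P(P+1-p)\,\E\,G_p+(P+1)d\le P^2\,\bar R_T(\cA)+2Pd .
\]
Substituting into \eqref{eq:half} proves the theorem.
\end{proof}

If the cost of each view is known, only logarithmically many views are needed.

\begin{corollary}\label{cor:prices}
Suppose that $A=X\times[L]$, and that action $(x,\lambda)$ has loss $f(x,z)+c_\lambda$ and view $\Psi_\lambda$. If the views are nested and $0=c_1\le\dots\le c_L\le1$, then, uniformly in $L$,
\[
V^\ro_{T,d}=O\big((V^\iid_T+1)\log^4T+d\log^2T\big).
\]
\end{corollary}

\begin{proof}
Keep level $1$, the highest level with price at most $1/T$, and the highest level in each price range $(2^j/T,2^{j+1}/T]$, $j\ge0$, that contains one. This leaves $O(\log T)$ views and does not change the benchmark. Modify a near-optimal routine by raising each action to the nearest kept level at or above its own, and discarding the extra information. Since $c_1=0$, the gap of $(x,\lambda)$ is at least $c_\lambda$. So the new gap is at most twice the old one, plus $1/T$. Apply Theorem~\ref{thm:nested} to the modified routine.
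\end{proof}

\section{Fast Rates in the Random-Order Model}\label{sec:rates}

We give some consequences of Theorem~\ref{thm:replay} under full feedback. The first shows that small-loss bounds survive the reduction.

\begin{corollary}
Let $\psi$ be concave and nondecreasing, and suppose $R^\iid_m(\cA,\cD)\le\psi(m\mu^\star(\cD))$ for all $m\le T$ and all $\cD$. Then
\[
R_T(\replay,\cS)\le16\,\psi\Big(\inf_a\sum_{i=1}^T\ell(a,h_i)\Big)+d .
\]
\end{corollary}

\begin{proof}
The map $\cD\mapsto\psi(T\mu^\star(\cD))$ is concave, and $\E\,\cD_W=\cU$. By Jensen's inequality and monotonicity, both $R^\iid_n(\cA,\cU)$ and $\E\,R^\iid_T(\cA,\cD_W)$ are at most $\psi(T\mu^\star)$.
\end{proof}

\begin{corollary}
With full feedback and delay $d$, the following random-order regrets are attainable.
\begin{enumerate}
\item $O(\sqrt{T\log k})+d$ for prediction with $k$ experts.
\item $O(\sqrt{d_{\mathrm{VC}}T})+d$ for binary classification with a class of VC dimension $d_{\mathrm{VC}}$.
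\item $O(T^{p/(2+p)})+d$ for square-loss regression with labels in $[0,1]$, over a convex class of $[0,1]$-valued functions whose empirical $L_2$ entropy is uniformly $O(\varepsilon^{-p})$, where $0<p<2$.
\end{enumerate}
\end{corollary}

\begin{proof}
For the first item, use exponential weights. For the second, empirical risk minimization on $j$ samples has expected excess risk $O(\sqrt{d_{\mathrm{VC}}/j})$ \citep{BBL05}. For the third, the estimator of \citet{RST17}, which is a convex combination of members of the class, has expected excess risk $O(j^{-2/(2+p)})$ for every distribution. Sum over $j$ and apply Theorem~\ref{thm:replay}.
\end{proof}

The first two items remove logarithmic factors from the bounds of \citet{BCC25}. For $d=0$, the second also follows from the leave-one-out bound of \citet{DKY25}. The third rate is $o(\sqrt T)$, so no bound of the form \eqref{eq:old} can give it.

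\section{Conclusion and Further Directions}

Without delay, random order increases the minimax regret by at most a constant factor with one view, and by at most $O(L^2\log^2T)$ with $L$ nested views. With two arbitrary views the worst-case factor is $\widetilde\Theta(\sqrt T)$. None of the upper bounds depends on the number of actions or signals.

We do not know whether the factor for nested views must grow with $L$ or with $T$. Arbitrarily long chains are covered here only for descending routines and for known prices. It is also open whether the dependence on the number of actions can be removed under resource constraints, where the benchmark is no longer an optimum of linear functions of the distribution.

\appendix

\section{The Constant Must Exceed One}\label{app:constant}

\begin{proposition}
For every $T$ there is a full-feedback problem with $V^\ro_T=T$ and $V^\iid_T\le T\big(1-(1-1/T)^T\big)$.
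\end{proposition}

\begin{proof}
Let $\cZ=[0,1]$, let the actions be the subsets of $\cZ$ with at most $T$ points, and let $\ell(a,z)=\mathbb I\{z\notin a\}$. If $\cS$ consists of $T$ independent uniform points, every learner loses $T$ almost surely and the best action loses nothing.

Against i.i.d.\ draws from $\cD$, play the set of outcomes seen so far. Write $p_z=\cD(\{z\})$. The regret against any fixed action $B$ is at most
\[
\sum_{t=1}^T\sum_{z\in B}p_z(1-p_z)^{t-1}=\sum_{z\in B}\big(1-(1-p_z)^T\big)\le T\big(1-(1-1/T)^T\big).
\]
The last step uses that $p\mapsto1-(1-p)^T$ is concave and increasing.
\end{proof}

\section{Arbitrary Views}\label{app:general}

The usual birthday comparison of sampling with and without replacement \citep{DF80}, combined with \eqref{eq:half}, shows that Theorem~\ref{thm:sep} is nearly tight.

\begin{proposition}
Every problem satisfies $V^\ro_T=O(\sqrt T)\,V^\iid_T$.
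\end{proposition}

\begin{proof}
Split the first $n=\lceil T/2\rceil$ rounds into $O(\sqrt T)$ blocks of length at most $\sqrt T$. Run a new copy of a routine $\cA$ in each block, and play $a_{t-n}$ in each round $t>n$. The indices in a block are distributed as i.i.d.\ uniform indices conditioned on being distinct, an event of probability at least $1/2$. Gaps are nonnegative, so each block has expected total gap at most $2\bar R_T(\cA)$. Apply \eqref{eq:half} and take the infimum over $\cA$.
\end{proof}

\end{document}
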